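# Correlated Multiarmed Bandits with an Unknown Gaussian Prior: Competing with the Informed Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N$-armed bandit problem with unit Gaussian noise and known horizon $T$. The mean rewards are drawn from an unknown member of a known family of correlated Gaussian priors with bounded second moments. No stationarity or geometry is assumed. For a list of $Q$ priors, one policy has expected regret at most $Q\,\mathrm{polylog}(NTQ)\,(\mathrm{OPT}+\sqrt T)$, where $\mathrm{OPT}$ is the Bayes-optimal regret under the true prior. The same holds for a union of $Q$ bounded analytic families that have a fixed number of parameters and satisfy a positivity condition. For any family whose moment matrices span $J$ dimensions, the factor is polynomial in $J\log(NT)$, against the weaker benchmark of the best very-high-probability guarantee. This rests on a new fact: up to polylogarithmic factors, the gaps to the maximum of a Gaussian vector follow, with high probability, one of quasi-polynomially many profiles. Our policies are not computationally efficient.

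## 1. Introduction

In a multiarmed bandit (MAB) problem, a decision-maker repeatedly selects one of several arms and receives a noisy reward. Its regret is the total mean reward lost by not always selecting the best arm. A correlated prior lets an observation at one arm inform the others, which can reduce regret greatly.

The prior, however, has to be chosen. Srivastava et al. [1] examined how its accuracy, confidence and correlation scale affect the upper credible limit algorithm. Their regret bounds grow exponentially with the error in a confident prior, and their simulations suggest that knowing the correlation structure is very valuable.

In this paper we ask how much that knowledge is really worth. We compare a decision-maker who knows only a family of possible priors with the *best possible* decision-maker who knows the true one.

Lai and Robbins [2] determined the asymptotic regret for unrelated arms. Srinivas et al. [3] proved a bound of order $\sqrt{T\gamma_T}$, up to logarithms, for a known Gaussian prior with maximal information gain $\gamma_T$. Iwazaki [4] showed that this can be polynomially loose, so matching it does not establish optimality. Sellke and Valiant [5] compared Thompson sampling with the optimal policy directly, counting suboptimal selections under known independent priors.

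When the reward function is a fixed element of a smoothness class, Locatelli and Carpentier [6] and Liu and Singh [7] showed that not knowing the class costs a power of $T$. For $Q$ candidate Gaussian priors, Ziomek et al. [8] obtained a bound in terms of the largest information gain among the candidates. Sandberg and Haghir Chehreghani [9] obtained one in terms of a hyperprior-weighted sum of information gains. Wang [10] proved sublinear regret with estimated Matérn parameters, and a rate near $\sqrt T$ under further conditions. None of these bounds is relative to the optimal regret for the true prior.

This work makes two main contributions.

First, for arbitrary finite lists of Gaussian priors, and for the regular parametric families of Section 3, we compete with the exact Bayes-optimal expected regret (Theorem 5). The loss is an additive $\sqrt T$ and a factor that is linear in the size of the list and polylogarithmic for a fixed number of parameters. This covers the exponential kernel used in [1], with mean level, variance and correlation scale all unknown.

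Second, for families of linear dimension $J$, we make the factor polynomial in $J\log(NT)$ (Theorem 9). Here the informed policy must meet its regret bound with very high probability. This covers arbitrary mixtures of correlation scales on any finite metric space. The main tool is a structure theorem for Gaussian vectors (Theorem 7). Near-maximizers have been studied in [11–14], but we know of no earlier short description of the entire gap profile.

Section 2 states the problem. Sections 3 and 4 treat regular and linear families, respectively. Section 5 gives examples and limits, and Section 6 concludes.

## 2. The MAB Problem with an Unknown Prior

### 2.1. Model and benchmarks

Let $N,T\ge2$. The vector $m\in\mathbb R^N$ is drawn once from a possibly degenerate Gaussian prior $P=\mathcal N(\mu,\Sigma)$. Selecting arm $i_t$ yields $y_t=m_{i_t}+\xi_t$, with independent standard normal $\xi_t$. Put
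$$\Delta_i=\max_jm_j-m_i,\qquad \mathcal R_T=\sum_{t\le T}\Delta_{i_t}.$$
The decision-maker knows $T$ and a family $\mathcal P$ containing $P$. **Throughout, every prior in $\mathcal P$ satisfies $\mathbb E m_i^2\le1$ for all $i$.**

The two benchmarks range over all policies that know $P$:
$$\mathrm{OPT}(P)=\min\mathbb E\,\mathcal R_T,\qquad \mathrm{OPT}_\Lambda(P)=\inf\{R:\ \text{some policy has }\mathbb P(\mathcal R_T>R)\le e^{-\Lambda}\}.$$

The *moment matrix* of $P$ is $M_P=\mathbb E[(1,m)(1,m)^\top]$. Two Gaussian priors are *neighbors* if their moment matrices differ entrywise by at most $(NT)^{-20}$. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

### 2.2. Standard facts

**Lemma 1 (*Gaussian comparisons*).**

(i) If Gaussian vectors $X,Y$ have equal means and $\mathrm{Var}(Y_i-Y_j)\le\mathrm{Var}(X_i-X_j)$ for all $i,j$, then $\mathbb E\max_iY_i\le\mathbb E\max_iX_i$.

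(ii) The Bhattacharyya distance $-\log\int\sqrt{ff'}$ between nondegenerate laws $\mathcal N(\alpha,S)$ and $\mathcal N(\alpha',S')$ equals
$$\tfrac14(\alpha-\alpha')^\top(S+S')^{-1}(\alpha-\alpha')+\tfrac12\sum_j\log\frac{1+\chi_j}{2\sqrt{\chi_j}},$$
where the $\chi_j$ are the eigenvalues of $S^{-1}S'$.

(iii) A prior in $\mathcal P$ and any neighbor can be coupled so that $\mathbb E|m-m'|^2\le(NT)^{-10}$. The expected regrets of any policy under the two priors differ by at most $1$.

Statement (i) is the Sudakov–Fernique inequality [15, Theorem 2.2.3], and (ii) is a Gaussian integral. For (iii), use a common standard normal vector and $\|\Sigma^{1/2}-\Sigma'^{1/2}\|\le\|\Sigma-\Sigma'\|^{1/2}$. Given $m,m'$, Pinsker's inequality bounds the total variation distance between the histories by $\sqrt T|m-m'|/2$, and $\mathcal R_T\le2T\|m\|_\infty$.

## 3. Regular Families of Priors

A *chart* is a set $\{\mathcal N(\mu(w),\Sigma(w)):w\in U\}$ with $U\subseteq[-1,1]^p$, such that $\mu$ and $\Sigma$ extend holomorphically to a neighborhood of the polydisc $\{\max_j|w_j|\le2\}$. On this polydisc we require that all entries have modulus at most $NT$, that $\Sigma(w)$ is symmetric, and that $\mathrm{Re}\,\Sigma(w)\succeq0$.

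A family is *$(Q,p)$-regular* if it is a union of $Q$ charts. Any list of $Q$ priors is $(Q,0)$-regular. In this section $L=p+\log(NTQ)$.

### 3.1. The check-and-offer algorithm

By Cauchy's estimates, there is a finite $W\subseteq\mathcal P$ with $\log|W|\le CL^2$ that contains a neighbor of every prior in $\mathcal P$. Set $b=\log(|W|T^4)$ and $\eta=cL^{-3}$.

Write $\mathbb E_w$ for the posterior expectation under $w\in W$ given the current history. Let
$$\|X\|_w=(\mathbb E_wX^2)^{1/2},\qquad g_w(i)=\mathbb E_w\Delta_i,\qquad \rho_w=\min_ig_w(i).$$
For $V\subseteq W$, let the arm $a$ minimize $\max_{w\in V}g_w(a)$, and put
$$\epsilon=T^{-1/2}+\max_{w\in V}g_w(a),\qquad X_i=m_i-m_a,\qquad s_i=\epsilon+\max_{w\in V}\|X_i\|_w.$$
We say that $V$ *agrees* if, for all $w,w'\in V$ and all $i,j$,
$$|\mathbb E_wX_i-\mathbb E_{w'}X_i|\le\eta s_i,\qquad |\mathrm{Cov}_w(X_i,X_j)-\mathrm{Cov}_{w'}(X_i,X_j)|\le\eta s_is_j.\tag{1}$$

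The algorithm uses two kinds of experiments.

- A **check** takes a pair $(i,j)$ violating (1). It selects each of $i$ and $a$ exactly $\lceil s_i^{-2}\rceil$ times, and then each of $j$ and $a$ exactly $\lceil s_j^{-2}\rceil$ times.
- An **offer of price $B$** by $w$ is a policy with a stopping rule that always has $\sum_ts_{i_t}\le B$, and that *succeeds* with $w$-posterior probability at least $3/4$. Success means ending with $\rho_w\le\epsilon/C_2$. Here $s$ and $\epsilon$ keep their initial values, and $C_2=8C_1^2$ with $C_1$ from Lemma 3.

Offers can be found measurably by finite-horizon dynamic programming. The algorithm repeats the following round until time $T$.

1. Let $V$ consist of the priors in $W$ whose likelihood, for all rewards so far, is at least $e^{-b}$ times the largest. Keep $V$ fixed during the round.
2. If $V$ disagrees, make a check and end the round.
3. If $\epsilon\le C_2T^{-1/2}$, or if no member of $V$ has an offer with price in $\{\epsilon,2\epsilon,4\epsilon,\dots\}\cap[0,T\epsilon]$, commit to arm $a$ for the remaining time. Otherwise run an offer of the least such price.
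4. Recompute $a,\epsilon,s$. If $V$ now disagrees, make a check.

### 3.2. Regret analysis for regular families

We first show that agreement on pairs of arms forces agreement on how much remains to be gained. The resampling step below is standard in the study of Gaussian maxima [11].

**Lemma 2 (*Small bonuses*).** Let $X\in\mathbb R^N$ be Gaussian, with variances at most $4$ and one coordinate identically zero. Write $\|X_i\|=(\mathbb EX_i^2)^{1/2}$. Then, with $\lambda=c/L$,
$$\mathbb E\max_i(X_i+\lambda\|X_i\|)\le C\,\mathbb E\max_iX_i+1/T.$$

*Proof.* Write $X_i=\alpha_i+\sigma_iZ_i$ with $Z_i$ standard normal. Put $z=C\sqrt L$, $\lambda=1/(4z^2)$ and $E=\{\max_i|Z_i|\le z\}$. Let $U\ge0$ be the maximum on the left, attained at the index $I$.

On $E$ we have $U\le X_I+\lambda|X_I|+2\lambda z\sigma_I$. For either sign of $X_I$, this gives $U\le2(X_I+\sigma_I/z)$.

Let $Z'$ be an independent copy of $Z$, and set
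$$\tilde X_i=\alpha_i+\sigma_i\big(\sqrt{1-z^{-2}}\,Z_i+Z'_i/z\big).$$
Then $\tilde X$ has the law of $X$. On $E\cap\{Z'_I\ge2\}$ we have $\tilde X_I\ge X_I+\sigma_I/z$. Since $\max_i\tilde X_i\ge0$, it follows that $\mathbb E[U1_E]\le C\,\mathbb E\max_iX_i$.

Off $E$, use $U\le2\max_i\alpha_i+2\max_i|Z_i|+2$, together with $\max_i\alpha_i\le\mathbb E\max_iX_i$ and the Gaussian tail bound. ∎

**Lemma 3 (*Agreement*).** Suppose that $V$ agrees, and let $w\in V$. Then $s_i\le2\epsilon+2\|X_i\|_w$ for all $i$. If also $\max_is_i\le(NT)^{10}$, then $\epsilon\le C_1(\rho_w+T^{-1/2})$ for an absolute constant $C_1\ge1$.

*Proof.* By (1), $\|X_i\|_{w'}\le\|X_i\|_w+(\eta+\sqrt\eta)s_i$ for $w'\in V$. This gives the first claim.

Let $a'$ attain $\rho_w$, and put $X'_i=m_i-m_{a'}$. As $X_{a'}$ is Gaussian and $|X_{a'}|\le\Delta_a+\Delta_{a'}$, we have $\|X_{a'}\|_w\le C\,\mathbb E_w|X_{a'}|\le C\epsilon$. Hence $s_i\le C(\epsilon+\|X'_i\|_w)$.

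By (1), $\mathrm{Var}_{w'}(X_i-X_j)\le\mathrm{Var}_w(X_i-X_j)+2\eta(s_i^2+s_j^2)$. With independent standard normal $G_i$, Lemma 1(i) therefore yields
$$g_{w'}(a')\le\mathbb E_w\max_i\big(X'_i+\eta s_i+\sqrt{2\eta}\,s_iG_i\big)+\eta s_{a'}.$$
Replacing each $G_i$ by $C\sqrt L$ costs at most $1/T$. For a small enough constant in $\eta$, Lemma 2 now gives $g_{w'}(a')\le C\rho_w+\epsilon/2+2/T$. Finally, $\epsilon\le T^{-1/2}+\max_{w'}g_{w'}(a')$ by the choice of $a$. ∎

**Lemma 4 (*A cheap offer*).** Suppose that $V$ agrees, and let $w\in V$. Let $O$ be the optimal expected regret over $T$ further steps under the current $w$-posterior. Then $w$ has an offer of every price $B$ with $CLO\le B\le T\epsilon$ and $B>0$.

*Proof.* Let $Y=\max_i(\lambda s_i/2-\Delta_i)_+$. Since $\Delta_i\ge-X_i$, Lemmas 2 and 3 give $\mathbb E_wY\le C\epsilon$.

Run the optimal policy. Stop upon success, or just before the selection that would bring $\sum_ts_{i_t}$ to $B$ or more. One of these happens within $T$ steps, because $s_i\ge\epsilon$.

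By Doob's inequality, with probability at least $7/8$ the posterior mean of $Y$ stays below $8C\epsilon$. On this event, at every time before success,
$$\lambda s_i/2\le g_w(i)+8C\epsilon\le C'g_w(i)\quad\text{for all }i.$$
Failure then forces $\sum_{t\le T}g_w(i_t)\ge cB/L$ along the unstopped policy, where each $g_w(i_t)$ is evaluated just before the selection. This sum has mean $O$. So the failure probability is at most $1/8+LO/(cB)\le1/4$. ∎

**Theorem 5 (*Regret for regular families*).** Let $\mathcal P$ be $(Q,p)$-regular. For every $P\in\mathcal P$, the check-and-offer algorithm satisfies
$$\mathbb E_P\,\mathcal R_T\le Q\,(CL)^{p+30}\big(\mathrm{OPT}(P)+\sqrt T\big).$$

*Proof.* See Appendix A. ∎

**Remark 6 (*Value of knowing the prior*).** The difficulty of the other priors in $\mathcal P$ does not enter the bound. Every expected regret bound for a known prior, by any algorithm, therefore transfers to the unknown prior at the stated cost. The reason is that a Gaussian prior cannot predict a much better arm somewhere without also making a cheaply testable prediction about some pair of arms.

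If only $\mathbb Em_i^2\le S^2$ for an integer $S$, we may add noise and divide the rewards by $S$. An informed policy undoes the added noise by repeating each selection $S^2$ times. Theorems 5 and 9 thus lose at most a factor $S^2$. □

## 4. Linear Families of Priors

The factor in Theorem 5 is exponential in $p$, which excludes nonparametric correlation models. We say that $\mathcal P$ has *dimension at most $J$* if all its moment matrices lie, entrywise, within $(NT)^{-30}$ of one $J$-dimensional linear space of symmetric matrices. In this section $L=\log(NT)$.

### 4.1. Gap profiles

An experiment chosen after looking at $m$ need not behave like a fixed experiment. A union bound repairs this if the choice has a short description [16]. To keep regret low, the choice must reflect the approximate gap of every arm. The next theorem shows that few bits suffice for this.

**Theorem 7 (*Few gap profiles*).** Let $m\in\mathbb R^N$ be any Gaussian vector, with mean $\mu$. Let $\delta\in(0,1/2]$ and $\epsilon_0>0$, and put $\ell=\log(N/\delta)+\log(1+\|\mu\|_\infty/\epsilon_0)$. There is a deterministic set of at most $e^{C\ell^2}$ nonnegative vectors such that, with probability at least $1-\delta$, one of them, $u$, satisfies
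$$\Delta_i\le u_i\le C\ell^4(\Delta_i+\epsilon_0)\quad\text{for all }i.$$
If $\mu=0$, this holds with $\epsilon_0=0$ and $\ell=\log(N/\delta)$.

*Proof.* See Appendix B. ∎

### 4.2. The profile algorithm

Replace each moment matrix by its approximant plus $(N+1)(NT)^{-30}I$, rescaled so that its top-left entry is $1$. Then take a net, and rename $J+1$ as $J$. For $T$ larger than an absolute constant, this gives a set $W$ of at most $e^{CJL}$ Gaussian priors with $\mathbb Em_i^2\le2$. It contains a neighbor of every prior in $\mathcal P$, and its moment matrices lie exactly in a space of dimension $J$.

Apply Theorem 7 to each $w\in W$, with $\delta=T^{-4}$ and $\epsilon_0=1/T$. Write $K=CL^4$ for the resulting factor. Let $\mathcal U$ consist of all the resulting vectors and $(K,\dots,K)$. Choose, in this order,
$$b=CJ^2L^2,\quad k=CJL,\quad r=Cbk^3,\quad n=CJLr,\quad \tau=24Jn,\quad A=150K\sqrt{b\tau},$$
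with $k,r,n$ integers. A *design* $D$ is a finite list of arms, and $Y_D$ is a vector of fresh rewards from these arms.

The algorithm runs in phases $\epsilon=1,\frac12,\frac14,\dots$. Each phase has a profile $u\in\mathcal U$, initially $(K,\dots,K)$. Put
$$s_i=u_i+\epsilon,\qquad a=\arg\min_is_i,\qquad X_i=m_i-m_a,\qquad s(D)=\sum_{i\in D}s_i.$$
Let $D_w$ minimize $s(D)$ subject to $\mathrm{Var}_w(X_i\mid Y_D)\le(s_i/A)^2$ for all $i$. In this section, the subscript $w$ refers to the *prior* $w$, ignoring earlier rewards. Ties are broken by a fixed rule.

If $\epsilon<T^{-1/2}$, the algorithm commits to $a$. Otherwise it sets $V=W$ and repeats the following round at most $k$ times.

1. Choose $w\in V$ minimizing $s(D_w)$. If $s(D_w)>24KT\epsilon$, commit to $a$.
2. Choose $w_1,\dots,w_{J'}\in V$, with $J'\le J$, whose moment matrices form a maximum-volume basis of the span of those in $V$ (a barycentric spanner [17]). On affine functions of $m$ and the noise, use the inner product $\langle U,U'\rangle=\sum_l\mathbb E_{w_l}UU'$.
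3. Let $Z_i=(A/s_i)(X_i-\mathbb E_w[X_i\mid Y_{D_w}])$. A *probe* of $i$ selects each of $i$ and $a$ exactly $\lceil2A^2/s_i^2\rceil$ times. Its outcome is $Z_i$ plus independent noise of variance at most $1$. Schedule up to $n$ probes in turn, each for an $i$ such that $Z_i$ has squared distance more than $\tau$ from the span of the previously scheduled outcomes. Call the round *final* if this stops before $n$ probes because no such $i$ remains.
4. Run $D_w$ and the probes. Remove from $V$ every prior whose likelihood for this round's rewards is below $e^{-b}$ times the largest in $W$.

After a final round, let $\Pi$ be the projection onto the span of the probe outcomes, and compute
$$\hat X_i=\mathbb E_w[X_i\mid Y_{D_w}]+(s_i/A)\,\Pi Z_i,\qquad \hat d_i=\max_j\hat X_j-\hat X_i+\epsilon/2.$$
The next phase uses any $u\in\mathcal U$ with
$$\tfrac23\hat d_i\le u_i+\epsilon/2\le4K\hat d_i\quad\text{for all }i.\tag{2}$$
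If an instruction cannot be carried out, or no round is final, the algorithm commits to $a$.

### 4.3. Regret analysis for linear families

The next lemma shows that a reliable informed policy must gather the kind of information that $D_w$ provides. It is a finite-time Bayesian counterpart of the lower bound of Graves and Lai [18].

**Lemma 8 (*Designs from an informed policy*).** Let $\Lambda\ge CL$ and $R>\mathrm{OPT}_\Lambda(P)$. With probability at least $1-3T^{-4}$, the vector $m\sim P$ has the following property. For every $t\le T$ there is a design $D$ of length $t$ with $\sum_{i\in D}\Delta_i\le R$ and
$$\mathrm{Var}_P(m_i-m_j\mid Y_D)^{1/2}\le4\Lambda^{-1/2}(\Delta_i+\Delta_j+2R/t)\quad\text{for all }i,j.$$

*Proof.* Run a policy for which the event $\mathcal F=\{\mathcal R_T>R\}$ has probability at most $e^{-\Lambda}$. By Doob's inequality, the posterior probability of $\mathcal F$ stays below $e^{-\Lambda/2}$, except with probability $e^{-\Lambda/2}$.

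Given the history at time $t$, the variable $U_i=m_i-\frac1t\sum_{t'\le t}m_{i_{t'}}$ is Gaussian, say with mean $\alpha_i$ and standard deviation $\sigma_i$. Since $\{U_i>R/t\}\subseteq\mathcal F$, we obtain $\alpha_i+\sigma_i\sqrt\Lambda/2\le R/t$.

Except with probability $T^{-4}$, we also have $-\Delta_i\le U_i\le\alpha_i+C\sqrt L\sigma_i$ for all $i$ and $t$. Hence $\sigma_i\le4\Lambda^{-1/2}(\Delta_i+R/t)$.

Off $\mathcal F$, take $D=(i_1,\dots,i_t)$. The posterior covariance depends only on this list, and $m_i-m_j=U_i-U_j$. ∎

**Theorem 9 (*Regret for linear families*).** Let $\mathcal P$ have dimension at most $J$, and put $\Lambda=(CJL)^C$. For every $P\in\mathcal P$, the profile algorithm satisfies
$$\mathbb E_P\,\mathcal R_T\le\Lambda\big(\mathrm{OPT}_\Lambda(P)+\sqrt T\big).$$

*Proof.* See Appendix C. ∎

**Remark 10 (*The two benchmarks*).** Theorem 9 uses a weaker benchmark than Theorem 5, since $\mathrm{OPT}_\Lambda$ may exceed $\mathrm{OPT}$. It still transfers every known-prior bound that depends polylogarithmically on the failure probability. For example, for a prior with constant mean, [3, Theorem 1] gives $\mathrm{OPT}_\Lambda(P)\le C\sqrt{T\gamma_T(\Lambda+L)}$. The profile algorithm thus has expected regret at most $(CJL)^C\sqrt{T(1+\gamma_T)}$, where $\gamma_T$ belongs to the *true* prior. □

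## 5. Illustrations

We first return to the spatially embedded problem of [1].

**Corollary 11 (*Unknown correlation scale*).** Consider priors with an unknown constant mean and $\mathbb Em_i^2\le1$. Let $\Gamma\ge2$.

(i) Let the arms be arbitrary points $x_i\in\mathbb R^d$, and let $\Sigma_{ij}=v\,e^{-\omega|x_i-x_j|}$ with unknown $v,\omega\in[1/\Gamma,\Gamma]$. Then Theorem 5 applies with $p=3$ and $Q\le Cd\log^2\Gamma$.

(ii) Let the arms form any metric space whose nonzero distances $d_{ij}$ have ratios at most $\Gamma$. Consider all covariance matrices of the form $\Sigma_{ij}=\int e^{-\omega d_{ij}}\nu(d\omega)$, where $\nu$ is an unknown positive measure on $[0,\infty)$. Then Theorem 9 applies with $J\le C\log(NT)\log\Gamma$. The same holds with $d_{ij}^2$ in place of $d_{ij}$.

*Proof.* (i) Use charts with mean $w_1$, $v=v_0(1+w_2/4)$ and $\omega=\omega_0(1+w_3/(8d))$. The spectral density is a positive multiple of $v\omega(\omega^2+|\zeta|^2)^{-(d+1)/2}$. On the polydisc, its argument has modulus at most $|\arg v|+(d+2)|\arg\omega|<\pi/2$. Hence $\mathrm{Re}\,\Sigma\succeq0$.

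(ii) The function $x\mapsto\int e^{-\omega x}\nu(d\omega)$ is holomorphic and bounded by $1$ on $\mathrm{Re}\,x>0$. On $[x_0,2x_0]$, its Taylor polynomial of degree $q$ about $3x_0/2$ has error at most $3^{-q}$. Use $C\log\Gamma$ such intervals and $q=C\log(NT)$. The diagonal and the mean add a bounded number of dimensions. ∎

In Euclidean space of any dimension, part (ii) with squared distances covers all Matérn, squared exponential and rational quadratic kernels, and their mixtures, with one policy. Theorem 9 also covers models with no spatial structure, such as $\Sigma=\sum_{j\le J_0}v_j\Sigma_j$ with arbitrary known $\Sigma_j$, unknown weights, and an unknown mean in a $p$-dimensional subspace. This family has dimension at most $J_0+(p+1)^2$.

Neither the additive term nor the Gaussian assumption can be dropped.

**Proposition 12 (*Limits*).**

(i) For $2\le Q\le T$ there are $Q$ point-mass priors, each with $\mathrm{OPT}=0$, such that every policy has expected regret at least $c\sqrt{QT}$ under one of them.

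(ii) There are two priors on $[0,1]^N$, one of them non-Gaussian, with $N\le T+1$, such that every policy has $\mathbb E_P\mathcal R_T\ge cT^{1/4}(\log T)^{-1}(\mathrm{OPT}(P)+\sqrt T)$ under one of them.

*Proof.* Part (i) is the usual minimax construction [19, Theorem 15.2]. Part (ii) uses a hidden arm, as in [6].

Let $N-1=\lceil T^{3/4}\rceil$. Under $P_1$, let $m=(\frac12,0,\dots,0)$. Under $P_2$, raise one uniformly chosen zero to $1$. Then $\mathrm{OPT}(P_1)=0$, and sampling each arm $C\log T$ times shows that $\mathrm{OPT}(P_2)\le CN\log T$.

Suppose $\mathbb E_{P_1}\mathcal R_T\le(N-1)/16$. Under $P_1$, arm 1 is then selected at least $T/2$ times with probability at least $3/4$. By convexity, the divergence between the two laws of the history is at most $1/16$. By Pinsker's inequality the same event has $P_2$-probability at least $1/2$, so $\mathbb E_{P_2}\mathcal R_T\ge T/8$. ∎

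## 6. Conclusions and Future Directions

For the families studied here, the damage done by a wrong Gaussian prior can be avoided without giving up most of the benefit of the right one. Regular families allow comparison with the Bayes-optimal expected regret. Linear families allow comparison with the best very-high-probability guarantee, at a cost polynomial in their dimension.

Two questions remain open. First, we have not shown that the factor polynomial in $J$ is attainable against $\mathrm{OPT}(P)$ itself. Second, our algorithms use exhaustive search and have large logarithmic exponents. It would be useful to know whether an efficient index policy has comparable guarantees.

## Appendix A. Proof of Theorem 5

By Lemma 1(iii), we may assume that the true prior is some $w^*\in W$. Every policy has $\mathbb E\mathcal R_T\le CT\sqrt L$, so we may also assume $Q(CL)^{p+30}\le T$.

We continue the algorithm beyond time $T$ and study its first $n\le T$ rounds, with $n$ chosen below. Before commitment, each round has at most $5T$ steps. Except with probability $T^{-4}$, all rewards in these steps have modulus at most $2NT$. This implies $\max_is_i\le(NT)^{10}$ throughout. The *good event* is the intersection of this event with the other high-probability events below.

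**Step 1: likelihoods.** Let $\mathcal N(\alpha_t(w),v_t(w))$ be the predictive law of $y_t$ under $w$, and let $h_t(w)$ be its Bhattacharyya distance from that under $w^*$. Since $1\le v_t\le2$, Lemma 1(ii) shows that $h_t(w)$ is within constant factors of
$$(\alpha_t(w)-\alpha_t(w^*))^2+(v_t(w)-v_t(w^*))^2.$$

Let $\mathcal L_t(w)$ be the likelihood ratio of $w$ to $w^*$. Both $\mathcal L_t(w)$ and $\mathcal L_t(w)^{1/2}\exp\sum_{t'\le t}h_{t'}(w)$ are martingales of mean one. Except with probability $2T^{-4}$, all of them stay below $e^b$. Then, at the start of every round,
$$w^*\in V,\qquad \sum_{t\text{ so far}}h_t(w)\le3b/2\quad\text{for all }w\in V.\tag{3}$$

**Step 2: few rounds are informative.** Put $\kappa=c\eta^4$. Call a round *informative* if $\sum_{t\in\text{round}}h_t(w)\ge\kappa$ for some $w$ in its set $V$. We count these rounds by the elliptical potential method [20], applied to Taylor features as in Wang [10].

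The functions $\alpha_t$ and $v_t$ involve the inverse of $I+\Sigma_D(w)$, where $\Sigma_D$ is the covariance matrix along the list of past arms. As $\mathrm{Re}\,\Sigma\succeq0$, this inverse has norm at most $1$ on the polydisc. So $\alpha_t$ and $v_t$ are holomorphic there and bounded by $(NT)^C$.

Truncate their Taylor series at degree $CL$ in each variable, with one block of monomials per chart. This gives features $\psi(w)\in[-1,1]^F$, with $F\le Q(CL)^p$, and vectors $f_t,f'_t$ of norm at most $e^{CL}$, such that
$$|\alpha_t(w)-f_t\cdot\psi(w)|\le T^{-3},\qquad |v_t(w)-f'_t\cdot\psi(w)|\le T^{-3}.$$

Let $G=I/(4F)+\sum_t(f_tf_t^\top+f'_tf_t'^\top)$, summed over the steps so far. In an informative round with witness $w$, put $x=\psi(w)-\psi(w^*)$. By (3), $x^\top Gx\le Cb$ at the start of the round, and this quantity grows by at least $c\kappa$ during it. Hence $\det G$ grows by a factor of at least $1+c\kappa/b$.

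The total growth of $\log\det G$ is at most $CFL$. On the good event there are therefore at most $CFLb/\kappa$ informative rounds.

**Step 3: few rounds are productive.** Call a round *productive* if its offer succeeds and $V$ then agrees. Let $\rho_j$ denote $\rho_{w^*}$ at the start of round $j$. On the good event, Lemma 3 at both ends of a productive round gives
$$\rho_j\ge\frac{\epsilon}{2C_1}\ge T^{-1/2},\qquad \rho_{j+1}\le C_1\Big(\frac{\epsilon}{C_2}+T^{-1/2}\Big)\le\frac{\rho_j}{2}.$$

The sequence $\rho_j$ is a nonnegative supermartingale. So is $\prod_{l<j}\frac12(1+\rho_{l+1}/\rho_l)$, with $0/0=1$. This product stays below $T^4$ except with probability $T^{-4}$.

Now $\frac12(1+x)\ge\sqrt x$ always, and $\frac12(1+x)\ge1.06\sqrt x$ for $x\le1/2$. Since $\rho_1\le C\sqrt L$, evaluating the product at the start of the last productive round shows that there are at most $CL$ productive rounds.

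**Step 4: rounds make progress.** Consider any bounded experiment started from the current history. We claim that if $\sum h_t(w)\ge\kappa$ with true probability at most $\kappa$, then its laws under $w$ and $w^*$ are within $3\sqrt\kappa$ in total variation.

Indeed, $h_t(w)$ is known before $y_t$ is seen, so we can stop just before the sum reaches $\kappa$. By the second martingale in Step 1, the stopped laws have affinity $\int\sqrt{ff'}\ge e^{-\kappa}$, hence total variation at most $\sqrt{2\kappa}$. Early stopping adds at most $\kappa$.

A check produces two differences of averages. Divided by $s_i$ and $s_j$, they have bounded fourth moments under every member of $V$. For two members, one of their first or second moments differs by at least $\eta/3$. By Cauchy–Schwarz, these two laws are at total variation at least $c\eta^2>6\sqrt\kappa$. So one of them is more than $3\sqrt\kappa$ from the true law. By the claim, a check makes its round informative with conditional probability more than $\kappa$.

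Now take a round that does not commit and is informative with conditional probability below $\kappa/10$. It contains a check with probability below $1/10$, so it must run an offer. By the claim, the offer succeeds with true probability at least $3/4-3\sqrt\kappa$. The round is therefore productive with probability at least $1/2$.

Thus every round that does not commit is informative or productive with conditional probability at least $\kappa/10$. Take $n=\lceil CFLb/\kappa^2\rceil\le Q(CL)^{p+27}$. Steps 2 and 3 and a binomial tail bound show that the algorithm commits within $n$ rounds, except with probability $CT^{-4}$.

**Step 5: regret of a round.** Condition on a history at the start of a round with $w^*\in V$ and all rewards so far bounded by $2NT$. Let $O$ be as in Lemma 4 for $w^*$.

- *Checks.* Since $g_{w^*}(i),g_{w^*}(a)\le s_i$ and $s_i\ge T^{-1/2}$, a check has expected regret at most $4\sqrt T+8\,\mathbb E_{w^*}\|m\|_\infty$.
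- *Offers.* If an offer is run, then $\epsilon\le2C_1\rho_{w^*}\le2C_1O$. By Lemma 4 its price is $B\le CLO$. Also $\Delta_i\le s_i(\Delta_a/\epsilon+\max_j|X_j|/s_j)$, so its expected regret is at most $C\sqrt L\,B$.
- *Commitment.* This costs at most $T\epsilon$ in expectation. Either $T\epsilon\le C_2\sqrt T$, or no offer exists and Lemma 4 gives $T\epsilon\le CLO$.

A policy may ignore the history, so $\mathbb EO\le\mathrm{OPT}(w^*)$. Each round therefore contributes at most $CL^{3/2}(\mathrm{OPT}(w^*)+\sqrt T)$.

By Cauchy–Schwarz and $\mathcal R_T\le2T\|m\|_\infty$, the exceptional events contribute at most $C\sqrt L$. Summing over $n$ rounds proves the theorem. ∎

## Appendix B. Proof of Theorem 7

We refine a partition repeatedly, in a way reminiscent of the container method [21]. Write $m=\mu+\Sigma^{1/2}\theta'$. Let $\theta=(\theta_0,\theta')$ have the standard Gaussian law $\gamma$ on $\mathbb R^{N+1}$, and let $\tilde\Delta_i(\theta)$ be the gaps of $\theta_0\mu+\Sigma^{1/2}\theta'$.

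Partition the space according to the first maximizing coordinate of this vector. This gives at most $N$ convex cones, which form generation $0$. On each of them, every $\tilde\Delta_i$ is linear and nonnegative.

**One cone.** Let $\mathcal K$ be a convex cone contained in a cone of generation $0$, with $\gamma(\mathcal K)\ge e^{-\beta}$ and $\beta\ge2$. Let $z=\mathbb E[\theta\mid\mathcal K]\in\mathcal K$. By Jensen's inequality,
$$e^{|z|^2}\le\mathbb E[e^{z\cdot\theta}\mid\mathcal K]\le e^{\beta+|z|^2/2},$$
so $|z|^2\le2\beta$. Put $t=1/(12\beta)$. Then $\mathcal K+tz\subseteq\mathcal K$, and Jensen's inequality gives
$$\gamma(\mathcal K+tz)=\int_{\mathcal K}e^{-tz\cdot\theta-t^2|z|^2/2}\,d\gamma\ge e^{-3t\beta}\gamma(\mathcal K)\ge\tfrac34\gamma(\mathcal K).$$
On $\mathcal K+tz$ we have $\tilde\Delta_i(\theta)\ge t\tilde\Delta_i(z)$ for all $i$ simultaneously.

Define the *core* of $\mathcal K$ by the homogeneous inequalities
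$$\tilde\Delta_i(\theta)\ge\frac{t\,\theta_0}{2\sqrt\beta}\,\tilde\Delta_i(z),\qquad i=1,\dots,N.\tag{4}$$
The core contains $(\mathcal K+tz)\cap\{\theta_0\le2\sqrt\beta\}$. Since $\gamma(\theta_0>2\sqrt\beta)\le e^{-2\beta}\le\gamma(\mathcal K)/4$, it has at least half the measure of $\mathcal K$.

Split the rest of $\mathcal K$ according to the first violated inequality. This produces at most $N$ convex cones of the next generation.

**Iteration.** Process $k$ generations, discarding cones of measure below $e^{-\beta}$. At most $N^{k+1}$ cones are processed or discarded. So the points that lie in no core have measure at most $2^{-k}+N^{k+1}e^{-\beta}$.

Conditionally on a cone, $\tilde\Delta_i$ has a log-concave survival function, by Prékopa's theorem [22]. By Markov's inequality this function is at most $1/2$ at $2\tilde\Delta_i(z)$. Hence
$$\mathbb P\big(\tilde\Delta_i>2k\tilde\Delta_i(z)\mid\mathcal K\big)\le2^{-k}.$$
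The cones of one generation are disjoint, so these exceptions have total measure at most $kN2^{-k}$.

**Removing $\theta_0$.** Let $h=\min\{1,\epsilon_0/(2\|\mu\|_\infty)\}$, with $h=1$ if $\mu=0$. The event $\{1\le\theta_0\le1+h\}$ is independent of $m$ and has probability at least $h/20$. On it, $|\tilde\Delta_i-\Delta_i|\le\epsilon_0$.

Take $k=\lceil C\ell\rceil$ and then $\beta=C\ell^2$, so that all the exceptions have measure at most $\delta h/20$. Conditionally on the event above, they have probability at most $\delta$.

Assign to each processed cone the vector $u_i=2k\tilde\Delta_i(z)+\epsilon_0$. Outside the exceptions, the cone whose core contains $\theta$ satisfies, by (4),
$$\Delta_i\le u_i\le48k\beta^{3/2}(\Delta_i+\epsilon_0)+\epsilon_0.\qquad∎$$

## Appendix C. Proof of Theorem 9

As in Appendix A, we may assume $\Lambda\le T$, and we continue the algorithm beyond time $T$. We take $\Lambda$ larger than all the parameters of Section 4.2. Every round then has at most $T^C$ steps, with an exponent independent of those parameters.

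Let $w^*\in W$ be a neighbor of $P$. By Lemma 1(iii), it suffices to analyze the algorithm under $w^*$. Put $R=\mathrm{OPT}_\Lambda(P)+\sqrt T$.

**Step 1: one union bound.** The design of a round, and its formula for $\hat X$, are determined by its *label*: the round number, $\epsilon$, $u$, $w$ and $w_1,\dots,w_{J'}$. There are at most $\exp(CJ^2L+CL^2)$ labels.

Draw independent noise in advance for each label. No label is used twice, so this does not change the law of the algorithm. For a fixed label, the rewards form a Gaussian vector, and the following hold.

(a) The prior $w^*$ passes the likelihood test, except with probability $|W|e^{-b}$.

(b) Every prior that passes is within Bhattacharyya distance $2b$ of $w^*$ on this design, except with probability $|W|e^{-b}$.

(c) If the label is final, each $|\hat X_i-X_i|$ is at most $3\sqrt b$ times its root mean square under $w^*$, except with probability $2Ne^{-b}$.

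Statements (a) and (b) are Markov's inequality for the likelihood ratio and its square root. By the choice of $b$, all three hold for all labels, except with probability $T^{-4}$.

Except with further probability $2T^{-4}$, we have $\Delta_i+1\le K$ for all $i$, and some $u^*\in\mathcal U$ satisfies $\Delta_i\le u_i^*\le K(\Delta_i+1/T)$ for all $i$. We work on these events.

**Step 2: the profile stays accurate.** We show by induction that in every phase
$$(\Delta_i+\epsilon)/3\le s_i\le6K(\Delta_i+\epsilon)\quad\text{for all }i.\tag{5}$$
This holds initially.

By (a), $w^*\in V$ in every round. By Cramer's rule, $M_{w^*}$ is a combination of the $M_{w_l}$ with coefficients in $[-1,1]$. Hence $\mathbb E_{w^*}U^2\le\langle U,U\rangle$ for all affine $U$. In a final round, (c) and (5) therefore give
$$|\hat X_i-X_i|\le3\sqrt{b\tau}\,s_i/A\le(\Delta_i+\epsilon)/8.$$
It follows that $|\max_j\hat X_j-\max_jX_j|\le\epsilon/8$, and so
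$$\tfrac12(\Delta_i+\epsilon/2)\le\hat d_i\le\tfrac32(\Delta_i+\epsilon/2).$$
Thus $u^*$ satisfies (2), and every $u$ satisfying (2) gives (5) in the next phase.

**Step 3: a nonfinal round has a distant prior.** Call $w'$ *close* in a round if
$$|\mathbb E_{w'}U^2-\mathbb E_{w^*}U^2|\le\tfrac12\mathbb E_{w^*}U^2$$
for all $U$ in a subspace of codimension at most $r$ of the affine functions of the round's rewards.

In a nonfinal round, the probe outcomes $U_1,\dots,U_n$ have Gram determinant greater than $\tau^n$ for $\langle\cdot,\cdot\rangle$.

The Gram eigenvalues are at most $T^C$. To see this, note that the noise has unit variance, so the coefficients of the rewards in $\mathbb E_w[X_i\mid Y_{D_w}]$ have squared norm at most $\mathbb E_wX_i^2\le8$. The design length, the constant term and $A/s_i$ are then all at most $T^C$.

So at least $cn/L>(J+1)r$ eigenvalues exceed $\tau/4=6Jn$. Also $\mathbb E_wU_j^2\le2$ for each $j$. For nonzero $x$ in the span of the corresponding eigenvectors, the variable $U=\sum_jx_jU_j$ thus satisfies
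$$\sum_l\mathbb E_{w_l}U^2>6Jn|x|^2\ge3J\,\mathbb E_wU^2.$$

If $w,w_1,\dots,w_{J'}$ were all close, a dimension count would give such an $x$ with $\mathbb E_{w_l}U^2\le3\,\mathbb E_wU^2$ for every $l$. This is a contradiction. So some member of $V$ is not close.

**Step 4: some round is final.** Suppose that a phase completes $k$ nonfinal rounds. For each round $j$, choose a prior $w'_j$ in its set $V$ that is not close. Put $E_j=M_{w'_j}-M_{w^*}$, and view these as vectors in a $J$-dimensional space with the Frobenius norm.

Let $\zeta=T^{-C}$ and $G_j=\zeta^2I+\sum_{l>j}E_l\otimes E_l$. Then
$$\det G_{j-1}=(1+E_j\cdot G_j^{-1}E_j)\det G_j,\qquad \det G_0/\det G_k\le e^{CJL}<2^k.$$
So $E_j\cdot G_j^{-1}E_j\le1$ for some $j$. This gives
$$E_j=\sum_{l>j}\theta_lE_l+E',\qquad|\theta_l|\le1,\quad\|E'\|_F\le\zeta.\tag{6}$$

Each $w'_l$ with $l>j$ passed the test of round $j$. By (b) and Lemma 1(ii), on that round's design at most $Cbk^2$ of its covariance eigenvalues relative to $w^*$ differ from $1$ by more than $1/(4k)$.

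Exclude those eigendirections, and require $U$ to have mean zero under both priors. Doing this for all $l>j$ leaves a subspace of codimension at most $k(Cbk^2+2)\le r$ on which
$$|\mathbb E_{w'_l}U^2-\mathbb E_{w^*}U^2|\le\frac{1}{4k}\mathbb E_{w^*}U^2\quad\text{for all }l>j.$$

The difference inside the absolute value is a linear function of $E_l$. For $U=x_0+x\cdot Y_D$, we have $\mathbb E_{w^*}U^2\ge|x|^2+(\mathbb E_{w^*}U)^2$. So $E'$ contributes at most $C(|D|+1)\zeta\,\mathbb E_{w^*}U^2\le\frac14\mathbb E_{w^*}U^2$.

By (6), $w'_j$ is close in round $j$. This contradicts its choice.

**Step 5: regret.** Couple $P$ and $w^*$ by Lemma 1(iii). Except with probability $CT^{-4}$, their gaps differ by at most $1/T$ and the conclusion of Lemma 8 holds.

Consider a phase with $\epsilon\ge R/T$. Let $D$ be the design of Lemma 8 for $t=\lceil R/\epsilon\rceil\le T$. By (5) and $s_a\le s_i$,
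$$s(D)\le6K(R+1+t\epsilon)\le24KR,\qquad \mathrm{Var}_P(X_i\mid Y_D)\le Cs_i^2/\Lambda.$$

The coefficients of the $P$-posterior mean have $\ell_1$-norm at most $C\sqrt T$. Its mean squared error under $w^*$ therefore exceeds that under $P$ by at most $CT(NT)^{-20}$. For $\Lambda\ge CA^2$, it follows that $D$ is feasible in the definition of $D_{w^*}$.

Every round of such a phase thus has $s(D_w)\le24KR\le24KT\epsilon$, and the algorithm does not commit. In a phase with $\epsilon<R/T$, every executed $D_w$ also has $s(D_w)\le24KR$, by the test in the first instruction of the round.

By (5), selecting arm $i$ incurs regret at most $3s_i$. In every executed round, $T^{-1/2}\le s_i\le6K^2$. So one round, including its probes, incurs regret at most $C(KR+nA^2\sqrt T+nK^2)$. There are at most $CLk$ rounds.

Commitment happens only when $\epsilon<R/T$. Applying (5) to the best arm gives $s_a\le6K\epsilon$, so commitment costs at most $3Ts_a\le18KR$.

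The exceptional events contribute at most $C\sqrt L$ in expectation. The total is at most $CLknA^2R\le\Lambda R$. ∎
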